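\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\nr}{n_{\mathrm r}}
\newcommand{\nt}{n_{\mathrm t}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Asymptotic Capacity of Non-Coherent 1-Bit MIMO\\ Fading Channels with Long Blocks, for SNR up to 0 dB}
\author{Claude}
\date{Autonomous unpublished manuscript}

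\begin{document}
\maketitle

\begin{abstract}
We consider the real non-coherent Rayleigh block fading channel with 1-bit outputs, a peak power constraint, and at least as many transmit antennas as the block length $T$. When the number $\nr$ of receive antennas tends to infinity first and $T$ afterwards, the capacity is known to be $\frac{T-1}{4}(\log\frac{\nr}{T}+O(1))$. We determine the $O(1)$ term for every signal-to-noise ratio (SNR) up to $0$~dB. It is the value of a variational problem over the eigenvalue distribution of the input, in which the quantizer is replaced by a white Gaussian noise whose variance solves a scalar equation. The main part of the work is a converse over all input distributions. It shows that isotropic signaling is optimal up to $o(T)$ bits per channel use in this SNR range, although the quantizer destroys the rotational symmetry of the channel. Above $0$~dB, we prove that the same formula is achievable.
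\end{abstract}

\section{Introduction}

One-bit converters are attractive for receivers with many antennas, where the SNR per antenna is low and the array supplies the gain. Since the channel is hard to estimate from signs, the natural benchmark is the non-coherent capacity. Without quantization, the analysis of this capacity starts from a symmetry: the channel commutes with rotations of the coherence block, so an isotropic input is optimal~\cite{MH}. A quantizer removes this symmetry, and the likelihood becomes a Gaussian orthant probability with no usable expression.

Expansions for vanishing SNR were derived in~\cite{MNS}. Yang and Combes~\cite{YC,YC2} obtained results at fixed SNR by letting the number of receive antennas grow and applying the theorem of Clarke and Barron~\cite{CB}. We start from the following result, whose notation is recalled in Section~\ref{sec:model}.

\setcounter{proposition}{-1}
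\begin{proposition}[Yang and Combes {\cite[Theorem 2]{YC}}]\label{prop:YC}
For $\nt\ge T\ge2$ and peak power $\rho>0$, as $\nr\to\infty$,
\begin{equation}
C=\frac{T-1}{4}\log\frac{\nr}{2\pi e}+\frac1T\log\alpha_{\rho,T}+o(1),\qquad
\alpha_{\rho,T}:=\int_{\Ec}\sqrt{\det J(\Sigma)}\,d\Sigma .
\end{equation}
Here $\Ec$ is the set of $T\times T$ matrices $\Sigma\succeq0$ with diagonal entries $\rho$, parameterized by their entries above the diagonal, and $J(\Sigma)$ is the Fisher information matrix of $\sign(\mathcal N(0,I+\Sigma))$.
\end{proposition}

The integral was made explicit in~\cite{YC} for $T\le3$ and for vanishing SNR, and the general case was left open. For large $T$, the bounds of~\cite{YC} have the form $\frac{T-1}{4}\log\frac{g\nr}{T}+o(T)$, with two different values of $g$. At $0$~dB these are about $0.015$ and $0.8$.

We solve the large $T$ problem for $\rho\le1$. We prove that
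\begin{equation}
C=\frac{T-1}{4}\log\frac{g(\rho)\,\nr}{T}+o(T)\qquad(\nt\ge T,\ \ \nr\to\infty,\text{ then }T\to\infty),
\end{equation}
where $g(\rho)$ is given by a maximization over probability measures on the half-line. The proof has two parts.

First, for every $\rho$, we compute the Fisher determinant of isotropic inputs. To leading order it is that of an unquantized channel with a larger noise variance. The equation for this variance is the adaptive TAP equation of statistical physics~\cite{OW,Kab}. Related large-system analyses have been made for joint channel and data estimation~\cite{Wen}, for matrix sensing~\cite{Xu}, and for denoising rotationally invariant matrices through non-Gaussian channels~\cite{He,Den}. In those works the law of the signal is given, whereas a capacity converse has to cover all laws.

Second, for $\rho\le1$, we prove that no input does better. The difficulty is that the transmitter may correlate each symbol strongly with a few others. Such a structure carries little information, but it can change both the volume and the Fisher determinant by factors $e^{cT^2}$, which is the order of the answer. We exclude it by a cavity argument. We split the conditional law of one symbol into a mean and a part that behaves like a Gaussian vector, and show that removing the mean is always profitable. The splitting combines two known ideas: revealing a noisy copy of a vector to reduce its covariance~\cite{Eldan,EM}, and the learnability of quantum states from logarithmically many measurements~\cite{Aar,ACHKN}.

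Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the main result. Section~\ref{sec:cavity} studies the effect of adding one symbol to a block. The lower and upper bounds are proved in Sections~\ref{sec:LB} and~\ref{sec:UB}. Section~\ref{sec:disc} discusses what remains open.

\subsubsection*{Notations}
The logarithms $\log$ and $\ln$ are in base $2$ and $e$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_\Fr$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The $j$th basis vector is $\mathbf e_j$ and $[k]=\{1,\dots,k\}$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. Relative entropy is $\KL$ and $W_2$ is the quadratic Wasserstein distance. Within proofs, information is in nats. Limits are taken as $T\to\infty$ with $\rho$ fixed, and $a\approx b$ means that $|a-b|\to0$ in probability. We apply statements about deterministic sequences to random sequences that satisfy their hypotheses in probability. This is justified by passing to almost surely convergent subsequences.

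\section{Problem formulation}\label{sec:model}

\subsection{Channel model}

In each block the receiver observes $Y=\sign(HX+Z)$. The matrices $H\in\R^{\nr\times\nt}$ and $Z\in\R^{\nr\times T}$ have independent $\mathcal N(0,1)$ entries, are drawn afresh for each block, and are unknown to both ends. The columns of $X$ satisfy $|x_j|^2\le\rho$, and $C=\frac1T\max I(X;Y)$. We assume $\nt\ge T$. One may then take $|x_j|^2=\rho$ for all $j$~\cite[Corollary 1]{YC}, so that $\Sigma=X^\T X\in\Ec$. Each antenna observes an independent copy of
\begin{equation}
y=\sign(w),\qquad w=X^\T h+z,
\end{equation}
where $\omega:=(h,z)$ is a standard Gaussian vector. Only $\Sigma$ matters, so we may take the dimension of $h$ to be at most $2T$.

\subsection{Equivalent noise}

As in~\cite{YC}, let $\xi(s):=\phi(s)^2/(\Phi(s)\Phi(-s))$ and $\zeta_0(r):=\int\xi(rs)\phi(s)\,ds$. For $\tau\in[0,\rho]$, define
\begin{equation}
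G(\tau):=\frac{1}{1+\tau}\,\zeta_0\Big(\sqrt{\tfrac{\rho-\tau}{1+\tau}}\Big),\qquad
D(\tau):=\frac1{G(\tau)}-\tau,\qquad \eta(\tau):=\tau G(\tau).
\end{equation}
Suppose that a Gaussian signal of power $\rho$ is known up to an independent Gaussian error of variance $\tau$. Then $G(\tau)$ is the Fisher information of one output bit about a shift of the signal. An unquantized observation with noise variance $D(\tau)$ would give the same information.

\begin{lemma}\label{lem:scalar}
The function $\xi$ is even and decreasing on $[0,\infty)$. We have $\eta'>0$, and $D$ is nondecreasing, from $D(0)=1/\zeta_0(\sqrt\rho)\ge\frac\pi2\sqrt{1+(2-4/\pi)\rho}$ to $D(\rho)=\frac\pi2+(\frac\pi2-1)\rho$. Define $\lambda$ by $\lambda(\eta(\tau))=1/D(\tau)$. If $\rho\le1$, then
\begin{equation}\label{eq:num}
2\rho\le D\le\pi-1,\qquad \eta\le1/\pi,\qquad |\lambda'|\le0.132,\qquad \lambda''\le0.988 .
\end{equation}
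\end{lemma}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

Let $\nu$ be a probability measure on $[0,\infty)$ with mean at most $\rho$. Define $\tau_\nu\in[0,\rho]$ and the \emph{equivalent noise variance} $d_\nu:=D(\tau_\nu)$ by
\begin{equation}\label{eq:fixed}
\int\frac{x}{x+D(\tau_\nu)}\,\nu(dx)=\eta(\tau_\nu).
\end{equation}
The left side is nonincreasing in $\tau_\nu$ and the right side increases from $0$. At $\tau_\nu=\rho$ the left side is at most $\eta(\rho)$ by Jensen's inequality. Hence the solution exists, is unique, and is continuous in $\nu$. Put
\begin{equation}
L(\nu):=\iint\ln|x-x'|\,\nu(dx)\nu(dx'),\qquad
\Jc_0(\nu):=L(\nu)-\int\ln(1+x)\,d\nu,\qquad
\Jc(\nu):=L(\nu)-\int\ln(x+d_\nu)\,d\nu .
\end{equation}
Thus $\Jc(\nu)$ is the value of $\Jc_0$ at the law of $x/d_\nu$. Dilating a measure by a factor larger than one increases $\Jc_0$. It also increases $\Jc$: it raises $\tau_\nu$, hence both sides of \eqref{eq:fixed}, and so it dilates the law of $x/d_\nu$.

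\subsection{Volumes}

Let $\mu_R$ be the empirical eigenvalue distribution of a $T\times T$ matrix $R\succeq0$, let $dR=\prod_{i\le j}dR_{ij}$, and let $v_T:=(2\pi e^{3/2}/T)^{T^2/4}$. The following facts are standard~\cite[Sections 5.5 and 5.6]{HP}. The first is the formula for the free entropy of one variable. The second is the large deviation upper bound for the Wishart density $\propto e^{-aT\tr R}$, followed by $a\to0$.

\begin{lemma}\label{lem:vol}
(a) If $\nu$ is supported on $[0,B]$, there are orthogonally invariant sets $\mathcal R_T$ of matrices $0\preceq R\preceq(B+1)I$, on which $\mu_R\to\nu$ uniformly, with volume at least $v_T\exp(\frac{T^2}{2}(L(\nu)-o(1)))$.

(b) Let $\mathcal F_T$ be sets of probability measures on $[0,\infty)$ with uniformly bounded means, and let $\mathcal F$ be the set of their weak limit points as $T\to\infty$. Then
\[
\limsup_{T\to\infty}\frac2{T^2}\ln\Big(\frac1{v_T}\int_{\mu_R\in\mathcal F_T}\det(I+R)^{-T/2}\,dR\Big)\le\sup_{\mathcal F}\Jc_0 .
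\]
\end{lemma}

\section{Channel capacity}\label{sec:main}

Define
\begin{equation}
\Theta(\rho):=\sup\Big\{\Jc(\nu):\ \int x\,d\nu\le\rho\Big\},\qquad g(\rho):=e^{2\Theta(\rho)+1/2}.
\end{equation}

\begin{theorem}\label{thm:main}
For $\nt\ge T$ and every peak power $0<\rho\le1$, the capacity of the non-coherent 1-bit MIMO channel satisfies
\begin{equation}
\lim_{T\to\infty}\ \lim_{\nr\to\infty}\Big(\frac{4C}{T-1}-\log\frac{\nr}{T}\Big)=\log g(\rho).
\end{equation}
For $\rho>1$, the lower limit in $T$ of the same quantity is at least $\log g(\rho)$. In both cases the lower bound comes from Gram matrices with Haar distributed eigenvectors, rescaled to have diagonal $\rho$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:YC}, it suffices to compare $\ln\alpha_{\rho,T}$ with $\ln v_T+\frac{T^2}{2}\Theta(\rho)$ up to $o(T^2)$. The lower bound is \eqref{eq:LB}, valid for all $\rho$. The upper bound is \eqref{eq:UB}, valid for $\rho\le1$.
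\end{proof}

The constant is easy to evaluate to good accuracy.

\begin{corollary}\label{cor:closed}
For $P>0$, let $s>1$ solve $8sP=(s-1)(s^2+4s-1)$, and put
\[
g_0(P):=\frac{(s-1)^2}{4s}\exp\Big(\frac12-\frac{(s+1)^2}{4s^2}\Big).
\]
Then $g_0(\rho/D(\rho))\le g(\rho)\le g_0(\rho/D(0))$. For $\rho\le1$, the two arguments differ by less than $0.17$~dB. In particular, $0.0674\le g(1)\le0.0713$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

\begin{remark}
The value $D(\rho)$ is the noise variance of the usual Bussgang linearization, in which the receiver knows nothing about the signal. The value $D(0)$ corresponds to a receiver that knows the signal. Equation \eqref{eq:fixed} selects the point between them at which the signal is predicted from the other $T-1$ signs of the block. As $\rho\to0$ we get $g(\rho)\sim(2\rho/\pi)^2/\sqrt e$, in agreement with the low SNR Fisher determinant computed in~\cite{YC}.\footnote{The low SNR capacity formula displayed in~\cite{YC} omits a factor $4$, inside the logarithm, that this determinant produces.}
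\end{remark}

\section{Adding one symbol to a block}\label{sec:cavity}

This section holds for every $\rho>0$ and every input matrix with columns of norm $\sqrt\rho$.

\subsection{The posterior at one antenna}

For the converse we shall leave a few outputs unquantized. Let $k=0$ or $k=\lceil\sqrt T\rceil$, and let the observation be $\Dc:=(w_{[k]},y)$. Let $\Pi$ be the law of $\omega$ given $\Dc$, with mean $\hat\omega=(\hat h,\hat z)$ and covariance $\Gamma$. Define $K:=\E[\hat z\hat z^\T]\preceq I$.

The law $\Pi$ is a standard Gaussian law conditioned on a convex subset of an affine space. By Caffarelli's theorem~\cite{Caf}, it is the image of a standard Gaussian vector $\gamma$ under a $1$-Lipschitz map $\psi$. It therefore satisfies the Poincar\'e inequality with constant one, so $\Gamma\preceq I$. It also satisfies Talagrand's inequality $W_2^2(\cdot,\Pi)\le2\KL(\cdot\|\Pi)$~\cite{Tal}.

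Let $\gamma_t$ be a standard Gaussian vector with correlation $t$ to $\gamma$, where $t$ is uniform on $[0,1]$. Put $u:=\psi(\gamma)-\hat\omega$ and $S:=\nabla\psi(\gamma_t)\nabla\psi(\gamma)^\T$. Given $\Dc$, let $(u^1,S^1)$ and $(u^2,S^2)$ be independent copies of $(u,S)$, and let $\av{\cdot}$ be the average over all these variables. The Gaussian covariance identity gives
\begin{equation}\label{eq:stein}
\av{u\,f(u)}=\av{S\,\nabla f(u)},\qquad \|S\|\le1,\qquad \av S=\Gamma .
\end{equation}

Since $\E[z|w]=(I+\Sigma)^{-1}w$ and $\E[h|w]=X\E[z|w]$, we have $\hat h=X\hat z$. Moreover, $\hat z$ is the score of $\Dc$ for a shift of the mean of $w$, and $K$ is the corresponding Fisher information matrix. By the heat equation, the score for a perturbation of $\Sigma$ in a symmetric direction $A$ is
\begin{equation}\label{eq:score}
\tfrac12\tr\big(A(\hat z\hat z^\T-B)\big),\qquad
B:=(I+\Sigma)^{-1}-\Cov\big((I+\Sigma)^{-1}w\,\big|\,\Dc\big),\qquad 0\preceq B\preceq(I+\Sigma)^{-1}.
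\end{equation}
The Cram\'er--Rao inequality, applied to $y_j$ and to $y_iy_j$, shows that
\begin{equation}\label{eq:CR}
\text{the diagonal entries of $K^{-1}$ and of $J^{-1}$ are bounded by a function of $\rho$.}
\end{equation}
For $d\in[D(0),D(\rho)]$, write $N:=\diag(I,dI)$ and $|\omega|_d^2:=\omega^\T N\omega=|h|^2+d|z|^2$. Then $|\hat\omega|_d^2=\hat z^\T(\Sigma+dI)\hat z$.

\begin{lemma}\label{lem:conc}
There is a function $\delta$, depending only on $\rho$ and tending to $0$ at $0$, with the following property. For $l\in\{0,k\}$ and every functional $\Lambda$ that is $1$-Lipschitz for $W_2$,
\[
\E\big|\Lambda(\Pi)-\E[\Lambda(\Pi)\,|\,w_{[l]}]\big|\le\sqrt T\,\delta\Big(\frac{k+\|\Cov(w\,|\,w_{[l]})\|}{T}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

We use the lemma for two functionals. One is $|\hat\omega|_d$. Here the concentration holds in every $L^p$, because $|\hat\omega|/\sqrt T$ has bounded moments. The other is $\tr(\Gamma Q)$ for a fixed matrix $Q$. Two laws with covariances $\Gamma,\Gamma'\preceq I$ satisfy $\|\Gamma-\Gamma'\|_\Fr\le2W_2$, so
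\begin{equation}\label{eq:tauconc}
\E\big|\tr(\Gamma Q)-\E\tr(\Gamma Q)\big|\le\|Q\|_\Fr\cdot o(\sqrt T)\qquad\text{if }\|\Sigma\|=o(T).
\end{equation}

\subsection{Pure distributions}

Let $x$ be a random vector in the space of $\omega$, independent of all the variables above, with $|x|^2=\rho$. Write $\E_x$ for the average over $x$ alone, $\bar x$ and $Q$ for its mean and covariance, and $\tilde x:=x-\bar x$. Primes denote quantities computed from an independent copy $\Dc'$ of $\Dc$.

Fix a finite list of random matrices that are independent of $x$ and have bounded norm. The list always contains $S$, $(S^1)^\T S^2$, $\Gamma$, $\Gamma\Gamma'$ and $\Gamma N\Gamma$. We call a sequence of laws of $x$ \emph{pure} if $\|Q\|_\Fr\to0$ and $\E\Var_x(x^\T Ax)\to0$ for each $A$ in the list. In that case $\tilde x^\T A\tilde x\approx\tr(AQ)$ as well.

Every law can be made pure by revealing little information.

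\begin{lemma}\label{lem:pure}
Let $\varepsilon_T\to0$ with $\varepsilon_TT\to\infty$. There is a random variable $V$, generated from $x$ and independent randomness, such that
\[
I(x;V)=o(T),\qquad \E\|\Cov(x|V)\|_\Fr^2\le\frac{\rho}{\varepsilon_TT},\qquad \E\Var(x^\T Ax\,|\,V,A)=o(1)
\]
for each $A$ in the list. The estimates are uniform in the laws of $x$ and $A$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pure}.
\end{proof}

The next lemma is in the spirit of the central limit theorem for random projections~\cite{DF}. Purity takes the place of rotational invariance.

\begin{lemma}\label{lem:clt}
For a pure sequence, let $\tau:=\tr(\Gamma Q)$ and $q:=\tr Q-\tau$. Consider the law under $\E_x$ of
$(\tilde x^\T u^1,\tilde x^\T u^2,\tilde x^\T\hat\omega,\tilde x^\T\hat\omega')$.
Its bounded-Lipschitz distance to $\mathcal N(0,\diag(\tau,\tau,q,q'))$ tends to zero in probability.
\end{lemma}
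\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

\subsection{The effect of one more output}

Now let $\omega$, $\Dc$ and $\Gamma$ refer to the first $T-1$ columns of the input. Let $x$ be the last column, padded with zeros, so that $y_T=\sign(x^\T\omega+z_T)$. Let $(\hat\omega^+,\hat z_T)$ be the mean of $(\omega,z_T)$ given $(\Dc,y_T,x)$, and define
\begin{equation}
\Psi:=\E\big[\,|\hat\omega^+-\hat\omega|_d^2+d\,\hat z_T^2\ \big|\ \Dc,x\big].
\end{equation}

\begin{proposition}\label{prop:cavity}
We always have $0\le\Psi\le d$. Suppose that the laws of $x$ are pure, and let $\chi:=\tr(\Gamma N\Gamma Q)$.

(a) Up to an error that vanishes in probability,
\begin{equation}\label{eq:psi}
\E_x\Psi\le\big(d+\chi+d|\bar x|^2\big)\,G\big(\tau+|\bar x|^2\big),
\end{equation}
with equality if $\bar x\to0$.

(b) Suppose that $\bar x\to0$ and $\tau\approx\bar\tau$ for deterministic numbers $\bar\tau\in[0,\rho]$. Then the matrices $\Sigma$ and $K$ of the whole block satisfy
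\begin{equation}
K\big(\Sigma+D(\bar\tau)I\big)\mathbf e_T\approx\mathbf e_T,\qquad K_{TT}\approx G(\bar\tau).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cavity}.
\end{proof}

The vectors in (b) are bounded, since $|K\Sigma\mathbf e_j|=|\E[\hat z\,x_j^\T\hat h]|\le\sqrt\rho$. Suppose that (b) applies to all but $o(T)$ columns, with values $\tau_j$. Choosing the remaining $\tau_j$ arbitrarily and summing over the columns, we obtain
\begin{equation}\label{eq:EP}
\|K(\Sigma+\Delta)-I\|_\Fr^2+\sum_j\big(K_{jj}-G(\tau_j)\big)^2=o(T),\qquad \Delta:=\diag(D(\tau_j)).
\end{equation}
Since $\Sigma+\Delta\succeq I$ and $DG=1-\eta$, this implies
\begin{equation}\label{eq:EP2}
\|K-(\Sigma+\Delta)^{-1}\|_\Fr^2=o(T),\qquad \sum_j\big([\Sigma(\Sigma+\Delta)^{-1}]_{jj}-\eta(\tau_j)\big)^2=o(T).
\end{equation}

\section{Lower bound}\label{sec:LB}

In this section $k=0$ and $\rho>0$ is arbitrary. Conditioning $\nu$ on a long interval and then dilating it, we see that the supremum $\Theta(\rho)$ may be restricted to measures with compact support, mean $\rho$ and $L(\nu)>-\infty$. Fix such a $\nu$. Let $R$ be uniform on the set $\mathcal R_T$ of Lemma~\ref{lem:vol}(a), and let $\Sigma_{ij}:=\rho R_{ij}/\sqrt{R_{ii}R_{jj}}$. By concentration on the sphere, $\max_j|R_{jj}-\rho|\approx0$, and so $\|\Sigma-R\|\approx0$.

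\begin{proposition}\label{prop:iso}
For this input, $\frac1T\|K-(\Sigma+d_\nu I)^{-1}\|_\Fr^2\approx0$.
\end{proposition}
\begin{proof}
Write $R=O^\T A^2O$, with $A$ diagonal and $O=[o_1\cdots o_T]$ an independent Haar matrix. We may take $x_j=\sqrt\rho\,Ao_j/|Ao_j|$. Fix $\epsilon\in(0,\frac12)$ and keep only the first $\lfloor(1-\epsilon)T\rfloor$ columns, with matrices $\Sigma_c$ and $K_c$.

Given $A$ and the other retained vectors $o_i$, a retained $o_j$ is uniform on the unit sphere of a space of dimension at least $\epsilon T$. Hence $Ao_j$ is centered, its covariance has Frobenius norm $O(T^{-1/2})$, and its quadratic forms with bounded matrices have variance $O(1/T)$. Since $\E|x_j-Ao_j|^2\to0$, the conditional law of $x_j$ is pure and centered, and $\tau$ concentrates by \eqref{eq:tauconc}. Proposition~\ref{prop:cavity}(b) therefore gives \eqref{eq:EP2} for $(\Sigma_c,K_c)$.

We next show that $\Delta$ is nearly scalar. Let $\tau_c$ solve \eqref{eq:fixed} for $\mu_{\Sigma_c}$. The corresponding corner of $R$ is orthogonally invariant, so all diagonal entries of $\Sigma_c(\Sigma_c+D(\tau_c)I)^{-1}$ are $\eta(\tau_c)+o(1)$. The function $t\mapsto\ln\det(I+\diag(e^{t_j})\Sigma_c)$ is convex, as its expansion in principal minors shows. At $t_j=-\ln D(\tau_j)$ its gradient is the diagonal of $\Sigma_c(\Sigma_c+\Delta)^{-1}$. Monotonicity of the gradient and \eqref{eq:EP2} give
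\[
\sum_j\big(\eta(\tau_j)-\eta(\tau_c)\big)\big(\ln D(\tau_j)-\ln D(\tau_c)\big)\le o(T).
\]
By Lemma~\ref{lem:scalar}, each term is at least a positive constant times $(D(\tau_j)-D(\tau_c))^2$. Thus $\|K_c-(\Sigma_c+D(\tau_c)I)^{-1}\|_\Fr^2=o(T)$.

Finally we restore the deleted columns. The matrix $K-K_c\oplus0$ is the covariance of the resulting change in $\hat z$. By Talagrand's inequality, its trace is at most twice the entropy of the added bits, which is $O(\epsilon T)$. For any $d>0$, the matrix $(\Sigma+dI)^{-1}-(\Sigma_c+dI)^{-1}\oplus0$ has rank at most $\epsilon T+1$. By interlacing, $D(\tau_c)\to d_\nu$ as $T\to\infty$ and then $\epsilon\to0$. The result follows.
\end{proof}

Let $J_0$ be the Fisher information matrix of $\mathcal N(0,M)$, with $M=\Sigma+dI$, for the entries above the diagonal. It is the restriction of the form $A\mapsto\frac12\tr(AM^{-1}AM^{-1})$ to matrices with zero diagonal. Jacobi's identity for complementary minors gives $\det J_0=\det(M)^{-(T+1)}\det([M_{ij}^2]_{i,j})$. Hence, uniformly on $\Ec$ and for $d\in[D(0),D(\rho)]$,
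\begin{equation}\label{eq:J0}
\ln\det J_0=-T\ln\det(\Sigma+dI)+O(T).
\end{equation}

\begin{lemma}\label{lem:fisherLB}
If $\|\Sigma\|=O(1)$, $d\in[D(0),D(\rho)]$ and $\|K-(\Sigma+dI)^{-1}\|_\Fr^2=o(T)$, then $\ln\det J\ge\ln\det J_0-o(T^2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fisherLB}.
\end{proof}

On at least half of $\mathcal R_T$ we therefore have both $\max_j|R_{jj}-\rho|=o(1)$ and
\[
\ln\sqrt{\det J}\ge-\frac{T^2}{2}\int\ln(x+d_\nu)\,d\nu-o(T^2).
\]
On this set, the map $R\mapsto(\Sigma,\diag R)$ has Jacobian $\prod_j(\rho/R_{jj})^{(T-1)/2}=e^{o(T^2)}$, and $\diag R$ lies in a set of volume at most one. Lemma~\ref{lem:vol}(a) and a supremum over $\nu$ give
\begin{equation}\label{eq:LB}
\ln\alpha_{\rho,T}\ge\ln v_T+\frac{T^2}{2}\Theta(\rho)-o(T^2).
\end{equation}

\section{Upper bound}\label{sec:UB}

In this section $k=\lceil\sqrt T\rceil$ and $\rho\le1$. We first replace Jeffreys' density by a weight whose dependence on one column can be computed. We then show that \eqref{eq:EP} holds under this weight, and finally we integrate.

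\subsection{A tractable weight}

Define
\begin{equation}
s_d:=\E\big[|\hat\omega|_d^2\,\big|\,w_{[k]}\big],\qquad
F_d:=\sqrt{\E s_d^2}-T-\ln\det(\Sigma+dI),\qquad
F:=\min_{D(0)\le d\le D(\rho)}F_d .
\end{equation}
By \eqref{eq:CR}, $\E s_d\ge\tr K\ge cT$ for a constant $c>0$. Also $\E s_d^2=O(T^2)$.

\begin{lemma}\label{lem:weight}
We have $\alpha_{\rho,T}\le e^{o(T^2)}\int_\Ec e^{TF/2}\,d\Sigma$.
\end{lemma}
\begin{proof}
Reveal coordinates of $w$ one at a time. If the current conditional covariance is $W$, the best coordinate lowers its trace by
$\max_j|W\mathbf e_j|^2/W_{jj}\ge\|W\|_\Fr^2/\tr W\ge\|W\|^2/(2T)$.
After $k$ steps, $\|W\|\le2T/\sqrt k$. There are only $e^{o(T^2)}$ sets of $k$ coordinates. By permutation symmetry, it is thus enough to integrate over those $\Sigma$ for which $\|\Cov(w|w_{[k]})\|\le2T/\sqrt k$. For these, Lemma~\ref{lem:conc} gives $\E|\hat\omega|_d^4=\E s_d^2+o(T^2)$.

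Observing $\Dc$ in place of $y$ can only increase $J$. Sum the variances of the scores \eqref{eq:score} over a basis of all symmetric matrices that is orthonormal for the form defining $J_0$. This gives
\[
\tr(J_0^{-1}J)\le\tfrac12\E\|M^{1/2}(\hat z\hat z^\T-B)M^{1/2}\|_\Fr^2\le\tfrac12\E|\hat\omega|_d^4+\tfrac12d^2T .
\]
By the arithmetic-geometric mean inequality and \eqref{eq:J0},
\[
\ln\det J\le-T\ln\det M+T^2\ln\frac{\sqrt{\E s_d^2}}{T}+o(T^2)\le TF_d+o(T^2),
\]
uniformly in $\Sigma$ and $d$.
\end{proof}

\subsection{Correlated symbols do not help}

\begin{proposition}\label{prop:gibbs}
Let $\rho\le1$ and let $\Sigma$ have density proportional to $e^{TF/2}$ on $\Ec$. With probability tending to one, $\|\Sigma\|=o(T)$ and \eqref{eq:EP} holds for some $\tau_1,\dots,\tau_T\in[0,\rho]$.
\end{proposition}
\begin{proof}
Let $U$ be the uniform law on the sphere of radius $\sqrt\rho$ in $\R^{T+1}$. The Gram matrix of $T$ independent samples from $U$ is uniform on $\Ec$, because the Wishart density with $T+1$ degrees of freedom depends only on the trace. So we may give $X$ the density $\propto e^{TF/2}$ with respect to $U^{\otimes T}$. Condition on the first $T-1$ columns $X^-$, and write $x=x_T$.

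\emph{Step 1: the conditional law of $x$.}
Define $s_d^-$ and $F_d^-$ from $X^-$, with $T-1$ in place of $T$ and the same $k$. By orthogonality of martingale increments, $s_d=s_d^-+\E[\Psi\,|\,w_{[k]},x]$. Put $\varpi:=s_d^-/\sqrt{\E(s_d^-)^2}$, so that $\varpi\ge0$, $\E\varpi^2=1$ and $\E\varpi\le1$. Put $\Gamma_0:=(I+X^-(X^-)^\T/d)^{-1}$. Expanding the square root and taking a Schur complement,
\[
F_d=F_d^-+r_d(x)+O(1/T),\qquad r_d(x):=\E[\varpi\Psi\,|\,x]-1-\ln(d+x^\T\Gamma_0x).
\]
The function $r_d(x)$ is bounded and Lipschitz in $d$. The function $F_d^-$ is strongly convex in $d$, with modulus at least $\tr((X^-)^\T X^-+dI)^{-2}\ge(T-1)/(\rho+d)^2$. From now on let $d$ be its minimizer. Then $F=F_d^-+r_d(x)+o(1)$, uniformly. By the Gibbs variational principle, the conditional law of $x$ maximizes
\[
\mathcal G(P):=\int r_d\,dP-\frac2T\KL(P\|U)
\]
up to $o(1)$.

Apply Lemma~\ref{lem:pure}, with $\Gamma_0$ added to the list, and let $P_V$ be the law of $x$ given $V$. Conditioning on $V$ lowers the average of $\mathcal G$ by $2I(x;V)/T=o(1)$. Hence, in probability, the laws $P_V$ are pure and $\mathcal G(P_V)\ge\sup\mathcal G-o(1)$.

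\emph{Step 2: pure near-maximizers are centered.}
Let $P$ be a pure sequence with $\mathcal G(P)\ge\sup\mathcal G-o(1)$. Suppose that $|\bar x|^2/\rho\to\theta>0$ along a subsequence. The component of $x$ along $\bar x$ concentrates at $\sqrt{\theta\rho}$. The relative entropy of its law, with respect to its law under $U$, is thus at least $-\frac T2\ln(1-\theta)-o(T)$. Since $r_d$ is bounded, $\theta<1$.

Define $x^*$ by keeping the direction of the projection of $x$ on $\bar x^\perp$, and drawing the component along $\bar x$ afresh from its law under $U$. By the chain rule, the law $P^*$ of $x^*$ satisfies
\begin{equation}\label{eq:gain}
\frac2T\big(\KL(P\|U)-\KL(P^*\|U)\big)\ge-\ln(1-\theta)-o(1).
\end{equation}
Also $x^*\approx\tilde x/\sqrt{1-\theta}$. So $P^*$ is pure, its mean tends to zero, and its parameters satisfy $\tau\approx(1-\theta)\tau^*$ and $\chi\approx(1-\theta)\chi^*$. Since $N\succeq I$, the Cauchy--Schwarz inequality gives $\chi^*\ge(\tau^*)^2/\rho$.

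We compare the two nonconstant terms of $r_d$ under $P$ and $P^*$. Let $a:=\E[(x^*)^\T\Gamma_0x^*]$. Then $a\le\rho\le d/2$ by \eqref{eq:num}, and $x^\T\Gamma_0x\ge(1-\theta)a-o(1)$ in probability. The logarithmic term therefore favors $P$ by at most $o(1)$ plus
\begin{equation}\label{eq:loss1}
\ln\frac{d+a}{d+(1-\theta)a}\le-\ln(1-\theta/3)\le-\tfrac13\ln(1-\theta).
\end{equation}
By Proposition~\ref{prop:cavity}(a), for given $\Dc$, the mean of $\Psi$ favors $P$ by at most $f(\theta)-f(0)+o(1)$, where
\[
f(\theta):=\big(d+(1-\theta)\chi^*+\theta d\rho\big)\,G\big(\tau^*+\theta(\rho-\tau^*)\big).
\]
Let $b:=1/G(\tau^*)$ and $t:=\tau^*/\rho$. As $D$ is nondecreasing, the last factor of $f(\theta)$ is at most $1/(b+\theta(\rho-\tau^*))$. Hence $f(\theta)-f(0)\le\theta\max(n,0)/b$, with
\[
n:=d\rho-\chi^*-\frac{(d+\chi^*)(\rho-\tau^*)}{b}\le\rho\Big(d\Big(1-\frac{1-t}{b}\Big)-t^2\Big).
\]
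By Lemma~\ref{lem:scalar}, $d\le2.15$, $b\ge1$ and $\rho(2+t)\le b\le2.15(1+t/2)$. It follows that
\[
n\le\rho\big(2.15-(1-t)(1-t/2)-t^2\big)=\rho(1.15+1.5t-1.5t^2)\le0.65\rho(2+t)\le0.65\,b,
\]
where we used $1.5t^2-0.85t+0.15>0$. Thus $f(\theta)-f(0)\le0.65\,\theta$. Combining this with \eqref{eq:gain}, \eqref{eq:loss1} and $\E\varpi\le1$,
\[
\mathcal G(P^*)-\mathcal G(P)\ge-\tfrac23\ln(1-\theta)-0.65\,\theta-o(1)\ge\frac\theta{60}-o(1).
\]
This contradicts the choice of $P$. Hence $\bar x\to0$.

\emph{Step 3: conclusion.}
For $i<T$, Step 2 gives $\E(x_i^\T x_T)^2\le\rho\,\E(|\bar x|^2+\|Q\|)\to0$. The columns with index above $k$ are exchangeable, so $\E\|\Sigma\|_\Fr^2=o(T^2)$. This fact does not involve the sequence $\varepsilon_T$ of Lemma~\ref{lem:pure}. We may therefore repeat Steps 1 and 2 with $\varepsilon_T\to0$ so slowly that \eqref{eq:tauconc} gives $\tau\approx\E[\tau\,|\,X^-,V]$. Proposition~\ref{prop:cavity}(b) then applies to the last column, and by symmetry to every column with index above $k$. This gives \eqref{eq:EP}.
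\end{proof}

\subsection{Unequal noise levels do not help}

The numbers $\tau_j$ may still differ from one symbol to another. The following lemma bounds the volume of the inputs for which they do.

\begin{lemma}\label{lem:haar}
Let $0\preceq W\preceq I$, let $O$ be a Haar orthogonal matrix, and let $\eta_1,\dots,\eta_T\in[0,1/\pi]$ have empirical variance $\sigma^2$. If $\epsilon_T\to0$, then, uniformly in $W$ and $(\eta_j)$,
\[
\mathbb P\Big(\sum_j\big((O^\T WO)_{jj}-\eta_j\big)^2\le\epsilon_TT\Big)\le\exp\Big(-\frac{T^2}{2}\big(1.15\,\sigma^2-o(1)\big)\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:haar}.
\end{proof}

At least half of $\int e^{TF/2}d\Sigma$ comes from the matrices described in Proposition~\ref{prop:gibbs}. Round each $\tau_j$ to a multiple of $\rho/T$. There are $e^{o(T^2)}$ profiles $(\tau_j)$, so it suffices to bound the contribution of one profile for each $T$. Let $\bar\eta$ and $\sigma^2$ be the empirical mean and variance of $\eta_j:=\eta(\tau_j)$, and let $\bar\lambda$ be the mean of $\lambda_j:=\lambda(\eta_j)$. Along a subsequence these three numbers converge. Take $d:=1/\lambda(\bar\eta)$.

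\subsubsection{The integrand}
Since $\|\Sigma\|=o(T)$, Lemma~\ref{lem:conc} with $l=0$ gives $\sqrt{\E s_d^2}=\tr((\Sigma+dI)K)+o(T)$. By \eqref{eq:EP} and \eqref{eq:EP2},
\[
F\le F_d=-\ln\det(\Sigma+\Delta)+\sum_i\big(a_i-\ln(1+a_i)\big)+o(T),
\]
where the $a_i$ are the eigenvalues of $A^\T\diag(d\lambda_j-1)A$ and $A:=\Delta^{1/2}(\Sigma+\Delta)^{-1/2}$. As $\|A\|\le1$, Lemma~\ref{lem:scalar} gives $1+a_i\ge\frac{\pi}{2(\pi-1)}$ and $\sum_ia_i^2\le(0.132\,d)^2\sigma^2T$. Using $a-\ln(1+a)\le a^2/(2\min(1,1+a))$, we obtain
\begin{equation}\label{eq:u1}
F\le-\ln\det(\Sigma+\Delta)+0.055\,\sigma^2T+o(T).
\end{equation}

\subsubsection{The eigenvectors}
Change variables to $R=\Delta^{-1/2}\Sigma\Delta^{-1/2}+\diag(t)$, and average over $t\in[0,1/T]^T$. Up to a factor $e^{O(T\ln T)}$, the measure $\det(\Sigma+\Delta)^{-T/2}d\Sigma$ becomes $\det(I+R)^{-T/2}dR$. By \eqref{eq:EP2}, the new variable satisfies
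\[
\tfrac1T\tr R\le\rho\bar\lambda+o(1),\qquad \sum_j\big([R(I+R)^{-1}]_{jj}-\eta_j\big)^2=o(T).
\]
Under $dR$, the eigenvectors are Haar distributed given the eigenvalues. By Lemma~\ref{lem:haar}, the second condition costs a factor $\exp(-\frac{T^2}{2}(1.15\,\sigma^2-o(1)))$.

\subsubsection{The eigenvalues}
Every limit point $\mu$ of $\mu_R$ has mean at most $\rho\bar\lambda$ and satisfies $\int\frac{x}{1+x}\,d\mu=\bar\eta$. Let $a:=\min(d,1/\bar\lambda)$, and let $\nu$ be the law of $ax$ for $x\sim\mu$. Then $\nu$ has mean at most $\rho$ and $\int\frac{x}{x+d}\,d\nu\le\bar\eta$. By \eqref{eq:fixed}, $d_\nu\le d$, and therefore $\Jc(\nu)\ge\Jc_0(\mu)-\ln(d/a)$. Taylor's formula and \eqref{eq:num} give $\bar\lambda\le\lambda(\bar\eta)+0.494\,\sigma^2$. Consequently
\begin{equation}\label{eq:u3}
\Jc_0(\mu)\le\Theta(\rho)+0.494(\pi-1)\sigma^2\le\Theta(\rho)+1.06\,\sigma^2 .
\end{equation}

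The gains in \eqref{eq:u1} and \eqref{eq:u3} are smaller than the cost, since $0.055+1.06<1.15$. Lemmas~\ref{lem:vol}(b) and~\ref{lem:weight} now give, for $\rho\le1$,
\begin{equation}\label{eq:UB}
\ln\alpha_{\rho,T}\le\ln v_T+\frac{T^2}{2}\Theta(\rho)+o(T^2).
\end{equation}

\section{Discussions}\label{sec:disc}

\subsection{Quantized vs.\ unquantized reception}

For $\rho\le1$, and in the limit considered here, the 1-bit receiver behaves like an unquantized one whose noise variance is $d_\nu$ instead of $1$. The loss lies between $\pi/2$ and $\pi-1$, that is, between $1.96$ and $3.31$~dB. The transmitter cannot gain more than $o(T)$ bits per channel use from knowing the basis in which the receiver quantizes. Its only relevant choice is the eigenvalue distribution $\nu$.

\subsection{Open problems and extensions}

We have not proved the converse for $\rho>1$. The restriction enters through \eqref{eq:num}, which is used in Step 2 of Proposition~\ref{prop:gibbs} and in the comparison of noise levels. These estimates are not sharp, and we have no evidence that the optimal input changes at $0$~dB.

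The theorem concerns an iterated limit and has an error $o(T)$. It does not evaluate $\alpha_{\rho,T}$ for a given $T>3$. The cases $\nt<T$ and $\nr=O(T)$ are not covered either. Section~\ref{sec:cavity} makes no assumption on the rank of the input and may be of use there.

\appendix

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Let $\kappa:=-(\ln\Phi)''$, which decreases from $1$ to $0$~\cite{Sam}. Since $(\ln\xi)''(s)=\kappa(s)+\kappa(-s)-2<0$, the even function $\xi$ decreases on $[0,\infty)$. P\'olya's inequality $4\Phi(s)\Phi(-s)\ge e^{-2s^2/\pi}$~\cite{Pol} gives $\xi(s)\le\frac2\pi e^{-(1-2/\pi)s^2}$, and hence the bound on $D(0)$.

Put $t=1+\tau$ and $r^2=(\rho-\tau)/t$. Let $m\sim\mathcal N(0,\rho-\tau)$ and $\mathbb P(y|m)=\Phi(s)$, where $s=ym/\sqrt t$. Let $\ell=\ln\Phi(s)$ and $c=-\partial_m^2\ell=\kappa(s)/t$, so that $G=\E c$. The likelihood solves the heat equation in $(\tau,m)$. Integration by parts gives, for smooth $f(\tau,m,y)$ with bounded derivatives in $m$,
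\[
-\frac{d}{d\tau}\E f=\E\big[-\partial_\tau f+\tfrac12\partial_m^2f+\partial_m\ell\,\partial_mf\big].
\]
Taking $f=c$ and $f=c^2$, and using $2\partial_\tau\ell=\partial_m^2\ell+(\partial_m\ell)^2$, we get
\[
G'=-\E c^2,\qquad G''=\E[2c^3+(\partial_mc)^2].
\]
Thus $D'=\Var(c)/G^2\ge0$ and $\eta'=G-\tau\E c^2\ge G/t>0$. The first two claims of \eqref{eq:num} follow from the values at the endpoints.

Next we show that
\begin{equation}\label{eq:kappa}
|\kappa'|\le0.2961,\qquad |(\kappa^2)'|\le0.303 .
\end{equation}
Let $\vartheta=-\kappa'>0$ and $\varsigma=s+2\phi/\Phi$. Direct computation gives $\vartheta=\kappa\varsigma-\phi/\Phi$, $\varsigma\ge2\sqrt\kappa$, $\varsigma'=1-2\kappa$ and $\vartheta'=2\kappa(1-\kappa)-\varsigma\vartheta$. At a stationary point, $\vartheta''=3\vartheta(2\kappa-1)$. As $\kappa$ decreases and $\vartheta$ vanishes at infinity, $\vartheta$ has a single local maximum. At $s=1$ we have, to five decimals, $\kappa=0.37031$, $\varsigma=1.57520$ and $\vartheta=0.29572$, so $\vartheta'(1)>0$. The maximum is thus at some $s>1$, where $\vartheta=2\kappa(1-\kappa)/\varsigma\le0.2961$. At a maximum of $a=2\kappa\vartheta$, the differential equation gives $a/\sqrt\kappa+a^2/(4\kappa^3)\le2\kappa(1-\kappa)$. For $a=0.303$, the left side minus the right side is a convex function of $\kappa$ whose minimum, near $\kappa=0.66$, exceeds $0.003$. This proves \eqref{eq:kappa}.

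Now let $\rho\le1$. The variable $s$ has variance $v=r^2-\frac{2r^4}{\pi(1+r^2)}$, which increases with $r$. Therefore $tv\le(1-\tau)-(1-\tau)^2/\pi$, which implies
\[
v\le1,\qquad t(1+2v)\le2+\pi/8,\qquad t^2v\le0.682(1+0.36\tau)^2 .
\]
Let $V=\Var(c)$. By \eqref{eq:kappa},
\[
V\le\frac{0.09\,v}{t^2},\qquad -V'=\E(\partial_mc)^2+2\Cov(c^2,c)\le\frac{0.09(1+2v)}{t^3}.
\]
Let $\zeta=\E\kappa(s)=tG$. Then $\zeta\le2/\pi$ and $t/\zeta=D+\tau\le\pi-1+\tau$, so $\zeta\ge1/(\pi-1)$. It follows that
\[
1-\eta\ge\frac{1+0.36\tau}{t},\qquad
\eta'=\frac{\zeta}{t^2}\Big(1+\tau\Big(1-\zeta-\frac{\Var\kappa(s)}{\zeta}\Big)\Big)\ge\frac{\zeta(1+0.17\tau)}{t^2}.
\]
Also $\eta''=2G'+\tau G''\le(0.09\tau-2\zeta^2)/t^3<0$. From $\lambda=G/(1-\eta)$ we get $\lambda'(\eta)=-V/((1-\eta)^2\eta')$, and the denominator decreases in $\tau$. Hence
\begin{align*}
|\lambda'|&\le\frac{0.09\,t^2v}{\zeta(1+0.36\tau)^2}\le0.09\cdot0.682\,(\pi-1)<0.132,\\
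\lambda''&\le\frac{-V'}{(1-\eta)^2(\eta')^2}\le0.09\,t(1+2v)\Big(\frac{\pi-1+\tau}{(1+0.36\tau)(1+0.17\tau)}\Big)^2\le0.09\Big(2+\frac\pi8\Big)(\pi-1)^2<0.988 .
\end{align*}
\qed

\subsection{Proof of Corollary~\ref{cor:closed}}\label{app:closed}

Let $\Theta_0(P)$ be the supremum of $\Jc_0$ over laws with mean at most $P$. Since $D(0)\le d_\nu\le D(\rho)$, we have $\Theta_0(\rho/D(\rho))\le\Theta(\rho)\le\Theta_0(\rho/D(0))$. For $s>1$, put $b=s^2-1$ and $a=2/(s(s-1))$. The function
\[
\frac12\Big(a+\frac1{1+x}\Big)-\frac12\Big(a+\frac1{s(1+x)}\Big)\sqrt{1-b/x}
\]
has no pole at $-1$ and behaves like $1/x$ at infinity. It is the Stieltjes transform of the probability density $\frac1{2\pi}(a+\frac1{s(1+x)})\sqrt{b/x-1}$ on $[0,b]$, whose mean is $P=(s-1)(s^2+4s-1)/(8s)$. Its form shows that this density satisfies the Euler--Lagrange conditions for the concave functional $\Jc_0(\mu)-a\int x\,d\mu$. Hence $\Theta_0'(P)=a$. As $P\to0$, $\Theta_0(P)=\ln P-\frac12+O(P)$, because the Marchenko--Pastur law maximizes $L$ for a given mean. Integrating,
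\[
\Theta_0(P)=\ln\frac{s-1}{2\sqrt s}-\frac{(s+1)^2}{8s^2},
\]
and $g_0=e^{2\Theta_0+1/2}$. For $\rho\le1$, Lemma~\ref{lem:scalar} gives $D(\rho)/D(0)\le1.038$. At $\rho=1$ it gives $1/D(1)=1/(\pi-1)$ and $1/D(0)\le0.4845$, from which the numerical values follow. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Take first $l=k$ and condition on $w_{[k]}$. Let $\beta\in\{-1,1\}$ be the sign of $\Lambda(\Pi)-\E[\Lambda(\Pi)|w_{[k]}]$. By Talagrand's inequality, there is a conditional copy $\omega^\circ$ of $\omega$, conditionally independent of $\beta$, with $\E|\omega-\omega^\circ|^2\le2\ln2$. The quantity to be bounded equals $\E[\beta(\Lambda(\Pi)-\Lambda(\Pi^\circ))]$, which is at most $\E W_2(\Pi,\Pi^\circ)$.

Both copies have the same $w_{[k]}$, so $\E|w-w^\circ|^2\le2\ln2\,\|\Cov(w|w_{[k]})\|$. Each $w_j$ has a bounded density. The expected fraction of positions where $y$ and $y^\circ$ differ therefore vanishes with $\|\Cov(w|w_{[k]})\|/T$. By Fano's inequality, so do $H(y^\circ|y)/T$ and $H(y|y^\circ)/T$.

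Talagrand's inequality for $\Pi$ bounds the mean squared $W_2$ distance between $\Pi$ and the law of $\omega$ given $(\Dc,y^\circ)$ by $2H(y^\circ|y)$. The same holds with the two copies exchanged. The laws of $\omega$ and $\omega^\circ$ given $(\Dc,y^\circ)$ are at mean squared distance at most $2\ln2$. The triangle inequality proves the case $l=k$.

Let now $l=0<k$. By the case already proved, it suffices to show that $\Pi$ is at mean squared distance $O(k)$ from the law of $\omega$ given $y$. The $k$ coordinates $z_{[k]}$ contribute at most $4k$. For the vector $\omega_*$ of the other coordinates, $I(\omega_*;w_{[k]}|y)\le I(\omega_*;w_{[k]})\le\frac k2\ln(1+\rho)$, and Talagrand's inequality applies again. \qed

\subsection{Proof of Lemma~\ref{lem:pure}}\label{app:pure}

Choose a member of the list uniformly at random, symmetrize it, and let $A_1,A_2,\dots$ be independent copies of the result. Let $n=\lceil\sqrt T\rceil$. Let $l$ be uniform on $\{0,\dots,n-1\}$, let $s$ be uniform on $[0,\varepsilon_TT]$, and let $\gamma$ be standard Gaussian. The variable $V$ consists of $l$, $s$, $\sqrt s\,x+\gamma$, the matrices $A_1,\dots,A_l$, and the numbers $x^\T A_ix$ for $i\le l$, rounded to multiples of $1/T$. Then $I(x;V)\le\rho\varepsilon_TT/2+O(n\ln T)$.

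For fixed $l$, the derivative in $s$ of $\E\tr\Cov(x|V)$ is $-\E\|\Cov(x|V)\|_\Fr^2$~\cite{Eldan,EM}. Integrating over $s$ gives the second claim.

For the third claim, let $\mathcal C_l$ be the set of matrices $W\succeq0$ of trace one such that $\rho\tr(WA_i)$ lies in the closed rounding interval of $x^\T A_ix$ for all $i\le l$. These convex sets decrease with $l$ and contain $xx^\T/\rho$. Let $W_l$ maximize the entropy $\mathcal H(W)=-\tr(W\ln W)$ on $\mathcal C_l$. It is a function of $V$. The entropy is $1$-strongly concave for the trace norm, so $\mathcal H(W_l)-\mathcal H(W_{l+1})\ge\frac12\|W_l-W_{l+1}\|_1^2$. Summing, $\sum_l\|W_l-W_{l+1}\|_1^2=O(\ln T)$. Moreover,
\[
|x^\T A_{l+1}x-\rho\tr(W_lA_{l+1})|\le1/T+\rho\|A_{l+1}\|\,\|W_l-W_{l+1}\|_1 .
\]
Averaging over $l$ gives $\E\Var(x^\T A_{l+1}x\,|\,V,A_{l+1})=O(\ln T/n)$. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

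Fix real $a_1,a_2$ and put $v=a_1u^1+a_2u^2$. Let $f$, with $|f|\le1$, be a function of $x$, of $\Dc$, and of the variables attached to $\Dc'$. As a function of $(u^1,u^2)$, the quantity $\varphi_t:=\E_x[fe^{it\tilde x^\T v}]$ has gradient $O(\|Q\|^{1/2})$ for $t\in[0,1]$. By the Poincar\'e inequality, $\varphi_t\approx\av{\varphi_t}$. By \eqref{eq:stein} and purity,
\begin{align*}
\frac{d}{dt}\av{\varphi_t}&=-t\,\av{\E_x[fe^{it\tilde x^\T v}\,\tilde x^\T(a_1^2S^1+a_2^2S^2)\tilde x]}\\
&\approx-t\,\av{\varphi_t\tr((a_1^2S^1+a_2^2S^2)Q)}\approx-t(a_1^2+a_2^2)\,\tau\av{\varphi_t}.
\end{align*}
The errors vanish in $L^1$, uniformly in $t$. Solving this differential equation,
\begin{equation}\label{eq:cf}
\E_x[fe^{i\tilde x^\T v}]\approx e^{-(a_1^2+a_2^2)\tau/2}\,\E_xf .
\end{equation}
The vectors $\hat\omega+u$ and $\hat\omega'+u'$ are independent and standard Gaussian, and $|\tilde x|^2\approx\tr Q$. By the Poincar\'e inequality again, for real $b,b'$,
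\[
\E_x\exp\big(ib\,\tilde x^\T(\hat\omega+u)+ib'\,\tilde x^\T(\hat\omega'+u')\big)\approx e^{-(b^2+b'^2)\tr Q/2}.
\]
Removing $u$ and then $u'$ with \eqref{eq:cf}, we see that $f=\exp(ib\,\tilde x^\T\hat\omega+ib'\,\tilde x^\T\hat\omega')$ satisfies $\E_xf\approx e^{-(b^2q+b'^2q')/2}$. Inserting this $f$ in \eqref{eq:cf} gives the joint characteristic function. The four variables have bounded second moments, so the lemma follows. \qed

\subsection{Proof of Proposition~\ref{prop:cavity}}\label{app:cavity}

Let $m=x^\T\hat\omega$, and put
\[
p=\av{\Phi(m+x^\T u)},\qquad f=\av{\phi(m+x^\T u)},\qquad b=\av{u\,\Phi(m+x^\T u)}=\av{Sx\,\phi(m+x^\T u)}.
\]
By Bayes' rule, $(\hat\omega^+-\hat\omega,\hat z_T)$ equals $(b,f)/p$ if $y_T=1$, and $-(b,f)/(1-p)$ otherwise. So $\Psi=(|b|_d^2+df^2)/(p(1-p))$.

We use the following form of Gaussian isoperimetry. Let $W$ be a standard Gaussian vector conditioned on a convex subset of an affine space, and let $E$ be an event of probability $p$. Then
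\begin{equation}\label{eq:iso}
|\Cov(W,\mathbf 1_E)|^2\le p(1-p)\,\xi(\Phi^{-1}(p)).
\end{equation}
Indeed, by Pr\'ekopa's and Caffarelli's theorems, the component of $W$ along a unit vector is a nondecreasing $1$-Lipschitz function of a standard Gaussian variable. The covariance is largest when $E$ is an upper level set and this function is the identity. It then equals $\phi(\Phi^{-1}(p))$.

Applying \eqref{eq:iso} to $(\omega,z_T)$ gives $\Psi\le d\,\xi(\Phi^{-1}(p))\le d$. In particular, $\Psi$ is small when $p(1-p)$ is small. We may therefore substitute approximations of $p$, $f$ and $b$ in the formulas above.

\subsubsection{Approximation of $p$, $f$ and $b$}
Let $\Phi_\tau$ and $\phi_\tau$ be the distribution function and density of $\mathcal N(0,1+\tau)$. Put
\[
p_0=\av{\Phi_\tau(m+\bar x^\T u)},\qquad f_0=\av{\phi_\tau(m+\bar x^\T u)},\qquad b_0=\av{S\bar x\,\phi_\tau(m+\bar x^\T u)}.
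\]
Given $\Dc$, these are bounded Lipschitz functions of $m$. We claim that
\begin{equation}\label{eq:approx}
p\approx p_0,\qquad f\approx f_0,\qquad b\approx f_0\Gamma\tilde x+b_0 .
\end{equation}
Let $\epsilon(u)=\phi(m+x^\T u)-\phi_\tau(m+\bar x^\T u)$. Lemma~\ref{lem:clt} gives $\E_x[\epsilon(u^1)\epsilon(u^2)]\approx0$. Hence $\E_x\av{\epsilon}^2\approx0$, that is, $f\approx f_0$. The same argument gives $p\approx p_0$. By purity we also have
\[
\E_x|\av{Sx\,\epsilon}|^2=\av{\E_x[\epsilon(u^1)\epsilon(u^2)\,x^\T(S^1)^\T S^2x]}\approx0 .
\]
It remains to show that $\av{S\psi_m}\tilde x\approx0$, where $\psi_t(u):=\phi_\tau(t+\bar x^\T u)-\av{\phi_\tau(t+\bar x^\T u)}$. By \eqref{eq:stein},
\[
\av{S\psi_t}=\av{uu^\T\psi_t}-\av{S\,\nabla\psi_t\,u^\T}.
\]
The first matrix on the right has bounded Frobenius norm, because $\psi_t$ is centered and $\Var(u^\T Au)\le4\|A\|_\Fr^2$ by the Poincar\'e inequality. So does the second, because $|S\nabla\psi_t|$ is bounded and $\Gamma\preceq I$. Thus $\E_x|\av{S\psi_t}\tilde x|^2=O(\|Q\|)$ for each fixed $t$. This vector is Lipschitz in $t$, and $\E m^2\le\rho$. Using a finite grid of values of $t$, we may set $t=m$. This proves \eqref{eq:approx}.

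The same grid argument gives $\tilde x^\T\Gamma Nb_0\approx0$, and purity gives $|\Gamma\tilde x|_d^2\approx\chi$. Hence
\begin{equation}\label{eq:psi0}
\Psi\approx\frac{(d+\chi)f_0^2+|b_0|_d^2}{p_0(1-p_0)} .
\end{equation}

\subsubsection{Proof of (a)}
We have $|b_0|\le|\bar x|f_0$. Let $\gamma$ be an independent standard Gaussian variable. Apply \eqref{eq:iso} to $(u,\gamma)$ and the event $m+\bar x^\T u+\sqrt{1+\tau}\,\gamma>0$. This gives
\[
|b_0|^2+(1+\tau)f_0^2\le p_0(1-p_0)\,\xi(\Phi^{-1}(p_0)).
\]
Now $|b_0|_d^2\le d|b_0|^2$ and $\chi\le d\tau$. The ratio of $(d+\chi)f_0^2+d|b_0|^2$ to $(1+\tau)f_0^2+|b_0|^2$ is therefore nondecreasing in $|b_0|$. With $a^2:=1+\tau+|\bar x|^2$, the right side of \eqref{eq:psi0} is thus at most
\[
(d+\chi+d|\bar x|^2)\,a^{-2}\,\xi(\Phi^{-1}(p_0)).
\]
As a function of $m$, $p_0$ is the distribution function of $-\bar x^\T u-\sqrt{1+\tau}\,\gamma$. This variable is an increasing $a$-Lipschitz function of a standard Gaussian variable. So $|\Phi^{-1}(p_0)|\ge|m-m_0|/a$, where $m_0$ is its median. By Lemma~\ref{lem:clt}, under $\E_x$ the variable $m$ is asymptotically Gaussian with variance $q=\rho-|\bar x|^2-\tau$. Since $\xi$ is even and unimodal, the mean of $\xi((m-m_0)/a)$ is largest when $m-m_0$ is centered. It then equals $\zeta_0(\sqrt q/a)=a^2G(\tau+|\bar x|^2)$. This proves \eqref{eq:psi}.

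If $\bar x\to0$, then \eqref{eq:psi0} reads $\Psi\approx(d+\chi)\varrho$, where $\varrho:=\xi(m/\sqrt{1+\tau})/(1+\tau)$. Since $\E_x\varrho\approx G(\tau)$, equality holds.

\subsubsection{Proof of (b)}
Write $G=G(\bar\tau)$ and $D=D(\bar\tau)$. Below, $\E$ is taken for fixed $x$. By Lemma~\ref{lem:clt} and purity,
\[
\E_x\big|\E[(\varrho-G)\Gamma x]\big|^2=\E\,\E_x[(\varrho-G)(\varrho'-G)\,x^\T\Gamma\Gamma'x]\to0,
\]
and likewise $\E_x(\E\varrho-G)^2\to0$. By \eqref{eq:approx}, the vector $\hat\omega^+-\hat\omega-\hat z_T\Gamma x$ tends to zero in $L^2$, and $\E[\hat z_T^2|\Dc]\approx\varrho$. Therefore
\[
K_{TT}=\E\hat z_T^2\approx G,\qquad \E[\hat\omega^+\hat z_T]\approx G\,(\E\Gamma)x .
\]
Since $x^\T\Gamma x\approx\bar\tau$ and $D+\bar\tau=1/G$, the variable $r:=x^\T\hat\omega^++D\hat z_T$ differs from $m+\hat z_T/G$ by a term that vanishes in $L^2$. We have $\E[\hat\omega^+m]=(I-\E\Gamma)x$ and $\E[\hat z_Tm]=0$, and $(\hat\omega^+,\hat z_T)$ has covariance at most $I$. It follows that
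\[
\E[\hat\omega^+r]\approx x,\qquad \E[\hat z_Tr]\approx1 .
\]
The noise coordinates of $x$ are zero, so the vector $\hat z$ of the whole block satisfies $\E[\hat zr]\approx\mathbf e_T$. Finally, $\hat h=X\hat z$ gives $r=\hat z^\T(\Sigma+DI)\mathbf e_T$, and so $\E[\hat zr]=K(\Sigma+DI)\mathbf e_T$. \qed

\subsection{Proof of Lemma~\ref{lem:fisherLB}}\label{app:fisherLB}

Let $v=M^{1/2}\hat z$, and let $v'$ be an independent copy. The covariance of $v$ is bounded, and is within $o(T)$ of $I$ in trace norm. By Lemma~\ref{lem:conc}, $|v|^2/T\approx1$ and $\E|v|^4=T^2+o(T^2)$.

We claim that $v^\T v'/\sqrt T$ converges in law to $\mathcal N(0,1)$. Note that $v^\T v'=\hat\omega^\T N\hat\omega'$. By Lemma~\ref{lem:conc}, $|N\hat\omega'|^2/T\approx c_T$ for numbers $c_T$ bounded away from $0$ and $\infty$. Apply Lemma~\ref{lem:pure} to $x=\sqrt\rho\,N\hat\omega'/|N\hat\omega'|$, with $\varepsilon_T\to0$ slowly. Talagrand's inequality gives $\E|\E[\hat\omega'|V]|^2\le2I(x;V)=o(T)$, so $\bar x\approx0$. By Lemma~\ref{lem:clt}, $x^\T\hat\omega$ is asymptotically $\mathcal N(0,q)$ given $(V,\Dc)$. By \eqref{eq:tauconc}, $q\approx\E[x^\T(I-\E\Gamma)x\,|\,V]$. Moreover,
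\[
x^\T(I-\E\Gamma)x=\rho\,\frac{(v')^\T\Cov(v)\,v'}{|N\hat\omega'|^2}\approx\frac{\rho}{c_T}.
\]
This proves the claim. By Jensen's inequality, $\E(v^\T v')^6\le15\,\E|N\hat\omega'|^6=O(T^3)$. Hence $\E(v^\T v')^4=3T^2+o(T^2)$.

Consider the operator $\mathcal C(A)=\E[(v^\T Av)vv^\T]-\tr(A)I$ on symmetric matrices. It satisfies
\[
\tr\mathcal C=\E|v|^4-T=T^2+o(T^2),\qquad \tr\mathcal C^2=\E(v^\T v')^4-2\E|v|^4+T^2=2T^2+o(T^2).
\]
The space has dimension $T(T+1)/2$, so $\tr(\mathcal C-2\,\mathrm{Id})^2=o(T^2)$ and $\|\mathcal C-2\,\mathrm{Id}\|_1=o(T^2)$. The operator $A\mapsto\tr(A)I$ has trace norm $T$. Since $\|B\|_\Fr^2\le T$, the matrix $B$ in \eqref{eq:score} changes $J$ by $O(T^{3/2})$ in trace norm. Therefore $\|J-J_0\|_1=o(T^2)$.

The eigenvalues of $J_0$ are bounded away from $0$ and $\infty$. So all but $o(T^2)$ eigenvalues of $J_0^{-1}J$ are $1+o(1)$. By \eqref{eq:CR}, the inverses of the others have sum $O(T^2)$. By Jensen's inequality, their logarithms have sum at least $-o(T^2)$. \qed

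\subsection{Proof of Lemma~\ref{lem:haar}}\label{app:haar}

Let $W$ have eigenvalues $w_i$ with mean $\bar w$. If the event is not empty, $\bar w$ is within $\sqrt{\epsilon_T}$ of the mean of the $\eta_j$. We may assume $\bar w>0$. A column of $O$ has the law of $o=\gamma/|\gamma|$, with $\gamma$ standard Gaussian. For $\bar w<a<1$, the event $o^\T Wo\ge a$ has the probability of $\sum_i(w_i-a)\gamma_i^2\ge0$. Apply Chernoff's bound with the parameter $t$ for which $1-2t(w-a)=w\frac{\bar w}{a}+(1-w)\frac{1-\bar w}{1-a}$ for all $w$. By concavity of the logarithm,
\[
\mathbb P(o^\T Wo\ge a)\le\exp\Big(-\frac T2\Big(\bar w\ln\frac{\bar w}{a}+(1-\bar w)\ln\frac{1-\bar w}{1-a}\Big)\Big)=\exp\Big(-\frac T2\int_{\bar w}^a\frac{s-\bar w}{s(1-s)}\,ds\Big).
\]
The same bound holds for the lower tail when $0<a<\bar w$. For $a,\bar w\le1/\pi+o(1)$ and $T$ large, the integral is at least $2.3(a-\bar w)^2$.

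On the event of the lemma, all but $\sqrt{\epsilon_T}\,T$ diagonal entries are within $\epsilon_T^{1/4}$ of $\eta_j$. There are at most $2^T$ choices for the exceptional set. For each choice we apply the Brascamp--Lieb inequality on the orthogonal group~\cite{BCLM}, which states that $\E\prod_jf_j(o_j)\le\prod_j(\E f_j(o_j)^2)^{1/2}$ for nonnegative functions $f_j$ of the columns. Taking indicator functions, the probability is at most
\[
2^T\exp\Big(-\frac T4\Big(2.3\sum_j(\eta_j-\bar w)^2-o(T)\Big)\Big),
\]
and $\sum_j(\eta_j-\bar w)^2\ge T\sigma^2$. \qed

\end{document}
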